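# Slow Learning Undoes Optimal Advice in Fair Cost-Sharing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners who mix best response with a publicly proposed optimal solution are known to reach low-cost states of fair cost-sharing games, provided that they adapt slowly and that every source–sink pair is shared by many players. Balcan, Blum and Mansour left open whether the second condition can be dropped. We show that it cannot. In a directed network with $n$ players, play ends at $\Omega(n)$ times the optimal cost, the order of the price of anarchy, even when it starts at the optimum. No adversary is needed: this happens under every sufficiently slow common schedule that lowers trust in the advice to zero, and when all players run Hedge with the same small learning rate. We then determine, up to logarithmic factors, how the worst-case cost ratio depends on the cooling time $\tau$. It is $\min\{n,\sqrt\tau\}$ for linear cooling and $\min\{n,\tau\}$ for geometric cooling. Finally, the known sufficient condition on the number of players per source–sink pair is necessary up to polylogarithmic factors.

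## 1 Introduction

Balcan, Blum and Mansour (2013) showed that learning from untrusted advice can lead selfish players away from bad equilibria. Each of their players has two experts: one plays a best response, and the other plays the player's part of a proposed optimal solution. In their *Smoothly Adaptive Learning* model, players may reweight these experts in any way, as long as they do so slowly. For fair cost-sharing games with $n$ players and $m$ arcs, they proved that the cost becomes and remains $O(\log(nm))\cdot\mathrm{OPT}$. This guarantee assumes that every player type, meaning every source–sink pair in use, has $\Omega(m)$ players. Whether slow adaptation gives a comparable guarantee in general was left open.

We answer this question negatively, with a lower bound of the largest order possible for an equilibrium (Proposition 3). The failure occurs late in learning, when advice is rarely followed. A player who tries the advice briefly abandons a partner. The partner finds another route, and when the two reunite they share more expensive arcs than before. Once all pairs have taken this step, a common arc behind them empties, and returning becomes too expensive. The mechanism then repeats at a larger scale. After $O(\log n)$ repetitions the cost is $\Omega(n)\cdot\mathrm{OPT}$.

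Because the damage accumulates while trust fades, slower cooling has worse guarantees. We prove an upper bound for all fair cost-sharing games, and our construction matches it up to logarithmic factors for polynomial and geometric schedules (Propositions 4 and 5). With at least $k$ players of each type, a variant gives the ratio $\Omega(m/(k\log m))$ (Proposition 6). A polylogarithmic guarantee therefore requires $k\ge m/\mathrm{polylog}(m)$.

## 2 Related Work

**Guiding dynamics with advice.** Fair cost-sharing games have price of anarchy $n$ and logarithmic price of stability (Anshelevich et al., 2008). Advice yields logarithmic or polylogarithmic cost ratios in all such games under public-service advertising (Balcan et al., 2009a) and in the Learn-then-Decide model (Balcan et al., 2013). Balcan, Krehbiel, Piliouras and Shin (2011) study both models in covering games. Both models have a global switch between two phases, whereas we study gradual change. Our upper bound refines the potential-drift and random-follower arguments used in this line of work.

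**Perturbations that raise the cost.** Adversarial cost fluctuations and Byzantine players can drive best-response play from cheap states to expensive ones (Balcan et al., 2009b). Chawla et al. (2016) obtain a ratio of $\Omega(n^{1/3})$ in $n$-vertex broadcast games through adversarial arrivals and departures. The idea that temporary sharing can leave players on expensive routes appears in both works. In our main result the order of play is uniformly random, all players use the same rule, and the only perturbation is a move to one's own socially optimal path.

**Selection by vanishing noise.** Rare mutations select among equilibria (Kandori et al., 1993; Young, 1993), and state-dependent mutation rates can make the selection arbitrary (Bergin and Lipman, 1996). Our common schedules are state-independent, and our bounds hold at polynomial times.

## 3 Problem Setup

### 3.1 Fair Cost-Sharing Games

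A game consists of a directed graph with $m$ arcs, costs $c_e\ge0$, and $n$ players. Player $z$ chooses a path $P_z$ from its source to its sink. If $n_e$ players use arc $e$ in state $P$, then $z$ pays $\sum_{e\in P_z}c_e/n_e$. The social cost $\mathrm{cost}(P)$ is the sum of these payments, which equals the total cost of the arcs in use. Its minimum is $\mathrm{OPT}>0$.

Write $H_j=1+\frac12+\dots+\frac1j$. When one player changes path, the potential $\Phi(P)=\sum_e c_eH_{n_e}$ of Rosenthal (1973) changes by exactly the change in that player's payment. Moreover,

$$\mathrm{cost}(P)\le\Phi(P)\le H_n\,\mathrm{cost}(P).\tag{1}$$

At a Nash equilibrium nobody pays more than $\mathrm{OPT}$, so every equilibrium costs at most $n\cdot\mathrm{OPT}$.

### 3.2 Adaptive Learning with Advice

**Definition 1 (Adaptive learning; Balcan et al., 2013).** An optimal state $P^*$ is announced as advice, and play starts from an arbitrary state $P(0)$. At step $t$, a uniformly random player $z$ moves, producing $P(t+1)$. With probability $p_z(t)$ it makes an *advice move* to $P_z^*$. Otherwise it plays a best response. The probabilities may depend on the history. They are *$\Delta$-slow* if $|p_z(t+1)-p_z(t)|\le\Delta$ for all $z$ and $t$.

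A best-responding player keeps its current path when that path is a best response. If there are finitely many advice moves, play therefore settles almost surely at a Nash equilibrium $P(\infty)$.

A *common schedule* is a deterministic sequence $p(t)$ used by all players. We also consider the following adaptive rule.

**Definition 2 (Hedge; Freund and Schapire, 1997).** At every step, the loss of each of player $z$'s two experts is the payment that it would incur against the current paths of the others, divided by $\mathrm{OPT}$. Let $g_z(t)\in[0,1]$ be the loss of the advice minus the loss of the best response. Hedge with learning rate $\eta$ sets

$$p_z(t)=\frac1{1+e^{\theta_z(t)}},\qquad \theta_z(t)=\eta\sum_{s<t}g_z(s).$$

Hedge is $(\eta/4)$-slow. The question is whether a sufficiently small $\Delta$ keeps the long-run cost within a polylogarithmic factor of $\mathrm{OPT}$ in every game.

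Throughout, $T_{\rm cov}=\lceil5n\ln n\rceil$. Every player moves during any given $T_{\rm cov}$ consecutive steps, except with probability at most $n^{-4}$.

## 4 The Ratchet Network

### 4.1 Routes and Costs

The game $G(M,k,\mu)$ has three positive integer parameters. Put $N=k(2M+1)$ and $x_r=(9/8)^r$. Let $L=\Theta(\log N)$ be the least integer with $x_L\ge N$, and put $K_r=(L-r+1)\mu$.

The *spine* consists of arcs $S_0,\dots,S_L$ with costs

$$c(S_0)=114\,\mu x_L,\qquad c(S_r)=\left(K_r+\tfrac12\right)x_r\quad(1\le r\le L).$$

There are $M$ groups of *workers*. Group $i$ has $k$ workers of type $a_i$ and $k$ of type $b_i$. At each *level* $r\in\{1,\dots,L\}$, each worker type owns a *stem* of cost $5x_r$ and a *link* of cost $3x_r$. A worker has the following *routes*.

| Route | Stems and links | Spine arcs |
|---|---|---|
| Advice route $O$ | none | $S_0,\dots,S_L$ |
| Solo route $Q_r$ | its own type's level-$r$ stem and link | $S_r,\dots,S_L$ |
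| Joint route $J_r$ | both level-$r$ stems of its group | $S_{r+1},\dots,S_L$ |

A worker on $Q_r$ or $J_r$ is *at level $r$*. There are also $k$ *anchors*, whose only route is $O$. All $N$ players are advised to use $O$.

**Proposition 1 (Network realisation).** *There is a directed network with $\Theta(ML)$ arcs, whose positive-cost arcs are those above, in which every route is the set of positive-cost arcs of a path of its player, and every path of a player contains one of its routes. Consequently, every best response in any state is a route. The advice is optimal, and $\mathrm{OPT}\le200\,\mu x_L$.*

Appendix A gives the network and the proof. We identify paths that have the same positive-cost arcs.

### 4.2 Best Responses

Fix a worker $z$, and call the other workers of its group its *mates*. Let $\pi_r$ be the share that $z$ would pay for $S_r$. For $r\ge1$, call $S_r$ *cheap* if at least $K_r$ other players use it, and *dear* otherwise. Then

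$$\pi_r<x_r\ \text{ if $S_r$ is cheap},\qquad \pi_r>x_r\ \text{ if $S_r$ is dear}.\tag{2}$$

Level $r$ is *vacant* if no mate is at level $r$. It is *inviting* if some mate is at level $r$ and no mate of $z$'s own type is on $Q_r$. When $k=1$, a worker has a single mate, and every level is either vacant or inviting.

**Lemma 1 (Best responses).** *Suppose that all workers are on routes, only workers use stems and links, and only workers and anchors use $S_0$. The following hold for every worker.*

1. *$O$ is not a best response. This part needs only the hypothesis on $S_0$.*
2. *If $r<L$ and level $r$ is vacant, then $J_r$ is not a best response. If $S_r$ is also dear, neither is $Q_r$.*
3. *If level $r$ is inviting, then $J_r$ costs strictly less than $Q_r$.*
4. *Suppose that every mate is on $O$ or at level $r$, that $S_j$ is dear for $1\le j<r$, and that $S_j$ is cheap for $j>r$. If level $r$ is inviting, then $J_r$ is the unique best response. If $S_r$ is cheap, then every best response is at level $r$.*

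The proof is given in Appendix B.

To see the mechanism, take $k=1$ and a pair on $J_r$. Each member pays $5x_r$ off the spine. If one follows the advice, the other pays $10x_r$ and prefers $Q_{r+1}$, which costs $9x_r$ and uses the same spine arcs. Level $r+1$ is then inviting, and the pair can reunite on $J_{r+1}$. Neither member will reopen $J_r$ alone.

## 5 Climbing Under Rare Advice

In Sections 5 and 6, the lower bounds use $k=1$, with $n=2M+1$ sufficiently large. The mechanism needs enough advice moves in total, but few players on $O$ at any one time.

**Proposition 2 (The ratchet).** *There is an absolute constant $C$ with the following property. Let $2\le\mu\le n/2$, and run adaptive learning in $G(M,1,\mu)$ from any state. Let $T\le T'\le\infty$, with $T$ finite. Suppose that deterministic sequences $\rho^-,\rho^+$ and a number $\bar p$ satisfy*

$$0\le\rho^-(t)\le p_z(t)\le\rho^+(t)\le\bar p\le\frac{\mu}{8n}$$

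*for all workers $z$ and all $t<T'$, and that $\sum_{t<T}\rho^-(t)\ge Cn\ln^2n$. Then*

$$\mathrm{cost}(P(t))\ge\frac{n-\mu}{40\mu}\,\mathrm{OPT}\qquad\text{for all times } t\in[T,T'],$$

*except with probability at most*

$$n^{-3}+\frac{(n\bar p)^{\mu-1}}{(\mu-1)!}\sum_{t<T'}\rho^+(t).\tag{3}$$

Appendix C contains the proof. The initial state is arbitrary, so we can apply the proposition to a late window of a run without analysing what came before. Slow learners spend a long time in such a window, which gives our main result.

**Proposition 3 (Slow learning reaches the price of anarchy).** *In the game $G(M,1,10)$, which has $n$ players and $O(n\log n)$ arcs, the following hold from every initial state, including the optimum.*

1. ***Common schedules.*** *Let $p$ be nonincreasing and $n^{-6}$-slow, with $p(0)\ge n^{-2}$. At each time $t$ with $p(t)\le n^{-2}/2$, with probability at least $1-1/n$,*
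$$\mathrm{cost}(P(t))\ge\frac n{500}\,\mathrm{OPT}.\tag{4}$$
*If $p(t)=0$, then with this probability (4) holds at all later times as well.*
2. ***Hedge.*** *Let all players run Hedge with any common learning rate $0<\eta\le n^{-8}$. With probability at least $1-1/n$, (4) holds for all $t\ge(n/\eta)\ln(1/\eta)$.*

We prove this in Appendix D. The game does not depend on $\Delta$ or $\eta$, so no requirement that learning be sufficiently slow can give an $o(n)$ guarantee. Part 2 includes the usual tuning $\eta=T^{-1/2}$ for a horizon $T\ge n^{16}$. In that case (4) holds on all but a vanishing fraction of the horizon.

## 6 The Price of Slow Cooling

We next bound the cost in arbitrary games. Let $\mathcal E$ be the event that every player moves during the first $T_{\rm cov}$ steps, and put $T_0=T_{\rm cov}+\lceil2nH_n\ln n\rceil$.

**Proposition 4 (Upper bounds).** *Consider any fair cost-sharing game and any initial state.*

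1. *If each $p_z$ is deterministic and nonincreasing, then for $T_0\le t_0\le t$,*
$$\frac{\mathbb E[\mathrm{cost}(P(t))\mid\mathcal E]}{\mathrm{OPT}}\le1+\frac{H_n}{\min_zp_z(t_0)}+\frac1n\sum_{s=t_0}^{t-1}\min\Big\{1,\sum_zp_z(s)\Big\}.$$
2. *If the probabilities depend on the history in any way but never fall below $\beta>0$, then the same ratio is at most $1+H_n/\beta$ for all $t\ge T_0$.*

See Appendix E for the proof. A logarithmic ratio is thus available in every game, either by keeping a constant floor on trust or by withdrawing constant trust abruptly.

The next result quantifies gradual withdrawal. For a summable common schedule $p$, let $R(n,p)$ be the supremum of $\mathbb E[\mathrm{cost}(P(\infty))]/\mathrm{OPT}$ over $n$-player games, optimal advice, initial states and tie-breaking rules. We measure the cooling time $\tau$ in rounds of $n$ steps.

**Proposition 5 (Tight cooling rates).** *Fix $\gamma>0$. For sufficiently large odd $n$ and every $\tau\ge\ln^3n$,*

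$$R(n,p)=\begin{cases}\widetilde\Theta\big(\min\{n,\tau^{\gamma/(\gamma+1)}\}\big)&\text{if }p(t)=\frac12\left(1-\frac t{n\tau}\right)_+^{\gamma},\\[4pt] \widetilde\Theta\big(\min\{n,\tau\}\big)&\text{if }p(t)=\frac12e^{-t/(n\tau)}.\end{cases}$$

*The notation hides powers of $\log n$ and constants depending on $\gamma$.*

Appendix F derives this from Propositions 2 and 4. Linear cooling is the case $\gamma=1$.

## 7 Many Players of Each Type

The guarantee of Balcan et al. (2013) assumes $\Omega(m)$ players per type. Our last result shows that substantially fewer do not suffice.

**Proposition 6 (Necessary multiplicity).** *For all integers $2\le k\le M$, there is a game with $m=\Theta(M\log M)$ arcs, $n=\mathrm{poly}(M)$ players, and at least $k$ players of each type, with the following property. For every $\Delta\in(0,1]$, some deterministic $\Delta$-slow schedules start at $1/2$, end at $0$ after $\mathrm{poly}(M,1/\Delta)$ steps, and with probability at least $1-1/n$ leave play at a Nash equilibrium of cost at least*

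$$\frac M{60k}\,\mathrm{OPT}=\Omega\Big(\frac m{k\log m}\Big)\,\mathrm{OPT}.$$

The schedules and the proof are in Appendix G. In particular, $m^{1-\varepsilon}$ players per type still allow a polynomial cost ratio.

## 8 Conclusion and Limitations

Slow adaptation between best response and optimal advice does not improve on the order of the price of anarchy in general fair cost-sharing games. The obstruction already arises for common cooling schedules and for Hedge. For standard schedules the worst-case loss grows polynomially with the cooling time, with the exponents given in Proposition 5.

Our network is directed, has cycles, and has many sources and sinks. We do not settle the undirected or single-sink cases. The thresholds $n^{-6}$ and $n^{-8}$ are not optimised, and Proposition 5 leaves logarithmic gaps. Proposition 6 uses non-monotone schedules that differ between types, as the model allows. We do not know whether its bound also holds under a common schedule of polynomial length.

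## A Proof of Proposition 1: Network Realisation

### Step 1: The graph

For $0\le r\le L$, let $S_r$ be an arc $u_r\to v_r$. Add vertices $u_{L+1}$ and $v_{L+1}$, and zero-cost arcs $v_r\to u_{r+1}$ and $v_{r+1}\to u_r$ for $0\le r\le L$. The spine arcs can now be visited in increasing or decreasing order.

For each group $i$, add vertices $s_i,d_i$ and zero-cost arcs $s_i\to u_0$ and $v_0\to d_i$. For each group $i$ and level $r$, add three new vertices $w^0,w^1,w^2$ and the following arcs:

- the $a_i$-stem $w^0\to w^1$ and the $b_i$-stem $w^1\to w^2$;
- the $a_i$-link $w^1\to u_r$ and the $b_i$-link $v_r\to w^1$;
- zero-cost arcs $s_i\to w^0$, $\ v_{r+1}\to w^0$, $\ w^2\to u_{r+1}$ and $w^2\to d_i$.

Type $a_i$ travels from $s_i$ to $u_{L+1}$. Type $b_i$ travels from $v_{L+1}$ to $d_i$. Anchors travel from $u_0$ to $u_{L+1}$.

Every route is realised by a simple path. Type $a_i$ takes its stems and links first and then ascends the spine. Type $b_i$ descends the spine and takes its stems and links last.

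### Step 2: There are no shortcuts

For $j\le L$, the arc $S_j$ is the only arc leaving $u_j$ and the only arc entering $v_j$. No arc enters $s_i$ or $v_{L+1}$, and none leaves $d_i$ or $u_{L+1}$.

After a path leaves $v_j$, the next $u$-vertex that it visits, if any, is one of $u_{j-1},u_j,u_{j+1}$. Indeed, it gets there either directly or through the three new vertices of some group at level $j$ or $j-1$. Hence every path from $u_j$ to $u_{L+1}$ contains $S_j,\dots,S_L$, and so does every path from $v_{L+1}$ to $v_j$.

A path of type $a_i$ agrees with some route up to its first $u$-vertex. A path of type $b_i$ agrees with some route from its last $v$-vertex onward. In both cases the rest of the path contains that route's spine arcs. An anchor's path contains the whole spine. Any additional positive-cost arc strictly increases a player's payment, so best responses are routes.

### Step 3: The optimum

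The anchors force every state to contain the spine, and the advice uses no other positive-cost arc. Thus the advice is optimal, and

$$\mathrm{OPT}\le114\mu x_L+x_L\sum_{j\ge0}\left((j+1)\mu+\tfrac12\right)(8/9)^j=(195\mu+4.5)\,x_L\le200\mu x_L.\qquad\square$$

## B Proof of Lemma 1: Best Responses

Write $\Pi_r=\sum_{j=r}^L\pi_j$, with $\Pi_{L+1}=0$. The worker would pay at most $8x_r+\Pi_r$ on $Q_r$ and at most $10x_r+\Pi_{r+1}$ on $J_r$. Both bounds are equalities if level $r$ is vacant. Note that $8x_{r+1}=9x_r$.

**Part 1.** We have $\pi_0\ge c(S_0)/N\ge114>8x_1$. Thus $Q_1$ costs less than $O$.

**Part 2.** The route $Q_{r+1}$ costs at most $9x_r+\Pi_{r+1}$. This is less than the cost $10x_r+\Pi_{r+1}$ of $J_r$. If $S_r$ is dear, then by (2) it is also less than the cost $8x_r+\pi_r+\Pi_{r+1}$ of $Q_r$.

**Part 3.** Some mate is on $J_r$, or is of the opposite type and on its own $Q_r$. Either way it uses the opposite type's stem, so the worker's share of that stem is at most $2.5x_r$. The route $Q_r$ replaces this stem by $S_r$ and an unshared link of cost $3x_r$.

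**Part 4.** Parts 1 and 2 exclude $O$ and all levels below $r$. Each level $j>r$ is vacant and has $\pi_j<x_j$. Therefore $J_j$ costs $2x_j-\pi_j>0$ more than $Q_j$. If $j<L$, then $Q_{j+1}$ costs $x_j-\pi_j>0$ more than $Q_j$. Every route above level $r$ thus costs at least as much as $Q_{r+1}$, namely $9x_r+\Pi_{r+1}$.

If level $r$ is inviting, then $J_r$ costs at most $7.5x_r+\Pi_{r+1}$, and it beats $Q_r$ by part 3. If $S_r$ is cheap, then $Q_r$ costs less than $9x_r+\Pi_{r+1}$. $\square$

## C Proof of Proposition 2: The Ratchet

Generate the moves using independent uniform variables $U_t\in[0,1]$, independent of the order of play. The player $z$ chosen at step $t$ makes an advice move exactly when $U_t<p_z(t)$.

### Step 1: Few players follow the advice at once

A worker that has moved is a *follower* if its latest move was an advice move. It is *marked* if the variable used for that move was below $\bar p$. Up to time $T'$, every follower is marked.

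Let $\zeta$ be the first time at which there are $\mu$ followers. If $\zeta=t+1\le T'$, then at least $\mu-1$ workers are marked at time $t$, and $U_t<\rho^+(t)$. Given the order of play, the marks at time $t$ are independent of each other and of $U_t$, and each has probability at most $\bar p$. Hence

$$\Pr(\zeta=t+1)\le\binom n{\mu-1}\bar p^{\,\mu-1}\rho^+(t).$$

Summing over $t<T'$ gives at most the second term of (3).

Call a time *regular* if it precedes $\zeta$ and every player has already moved. At a regular time all players are on routes, by Proposition 1. At most $\mu$ of them are on $O$, counting the anchor, by Lemma 1(1).

### Step 2: Progress is never reversed

Consider two properties of a state:

- $\mathsf A_r$: every worker is on $O$ or at a level at least $r$;
- $\mathsf B_r$, for $r<L$: property $\mathsf A_r$ holds and no worker is on $Q_r$.

Each is preserved by any move made at a regular time. Under $\mathsf A_r$, an arc $S_j$ with $1\le j<r$ carries only players on $O$. Its load is at most $\mu<K_j$, so it is dear. Level $j$ is vacant, so Lemma 1(2) excludes it.

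Under $\mathsf B_r$, the arc $S_r$ is dear for the same reason. Parts 2 and 3 of Lemma 1 then exclude $Q_r$.

Property $\mathsf A_1$ holds at every regular time. Define the *mass* of a time interval to be the sum of $\rho^-$ over it. In Steps 3 and 4 we fix $r<L$ and a subinterval of $[0,T)$ of mass at least $C'n\ln n$, where $C'$ is a large absolute constant. Since $\rho^-\le\mu/(8n)$, this interval has at least

$$8C'n^2\ln n/\mu\ \ge\ 16C'n\ln n\tag{5}$$

steps.

### Step 3: From $\mathsf A_r$ to $\mathsf B_r$

Suppose that the interval starts at a regular time at which $\mathsf A_r$ holds. We show that by its end either $\mathsf B_r$ holds or $\zeta$ has occurred, except with probability $2n^{-4}$.

Let $q$ be the number of workers on $Q_r$. Give a pair weight $0$ if both members are on $J_r$, weight $1$ if one is on $J_r$ and the other on $Q_r$, and weight $2$ otherwise. The total weight $W$ lies in $[0,n]$.

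Consider a regular time with $q\ge K_{r+1}$. Each $S_j$ with $j>r$ carries these $q$ workers and the anchor, so it is cheap for every worker. By Lemma 1(4), any worker whose mate is at level $r$ has $J_r$ as its unique best response. Thus no best response increases $W$.

At least $q\ge\mu$ distinct workers would decrease $W$ by best responding. To see this, associate with each worker on $Q_r$ the worker itself if its mate is on $J_r$, and its mate otherwise. An advice move increases $W$ by at most $2$. The conditional expected change in $W$ is therefore at most

$$-(1-\bar p)\frac\mu n+2\bar p\le-\frac\mu{2n}.$$

Stop when $q<K_{r+1}$, or at $\zeta$, or at the end of the interval. By optional stopping, the expected remaining time from any history is at most $2n^2/\mu$. By Markov's inequality, each block of $\lceil4n^2/\mu\rceil$ steps reaches the stopping time with conditional probability at least $1/2$. Thus $\lceil4\log_2n\rceil$ blocks suffice, except with probability $n^{-4}$.

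Once $q<K_{r+1}=K_r-\mu$, the load on $S_r$ at a regular time is at most $q+\mu<K_r$. So $S_r$ is dear, and $Q_r$ is nobody's best response. From then on $q$ cannot increase before $\zeta$, and it is zero once every worker has moved again. This takes $T_{\rm cov}$ steps, except with probability $n^{-4}$. By (5), both phases fit strictly inside the interval.

### Step 4: From $\mathsf B_r$ to $\mathsf A_{r+1}$

Suppose that the interval starts at a regular time at which $\mathsf B_r$ holds. Call a pair *cleared* if neither member is on $J_r$. Level $r$ is vacant for both members of a cleared pair. By Lemma 1(2), the pair stays cleared until $\zeta$.

Suppose that one member of a pair makes an advice move and that the next move within the pair is made by its mate, both before $\zeta$. The mate finds level $r$ vacant. It does not choose $J_r$, whether it follows the advice or best responds. The pair is then cleared.

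Form successive blocks, each consisting of a shortest stretch of mass at least $n$ followed by $n$ further steps. Each block has mass at most $2n$. A given pair makes an advice move in the first stretch with conditional probability at least $1-e^{-2}$. After the first such move, the pair's next move comes within $n$ steps and belongs to the mate with probability at least $(1-e^{-2})/2$. The product exceeds $1/3$.

For large $C'$ there are at least $13\ln n$ blocks. By a union bound over pairs, either all pairs are cleared or $\zeta$ has occurred, except with probability $n(2/3)^{13\ln n}\le n^{-4}$. If all pairs are cleared before $\zeta$, then $\mathsf A_{r+1}$ holds.

### Step 5: Reaching the top level

Since $L=O(\log n)$, for large $C$ we can divide $[0,T)$ into $2L-1$ deterministic intervals, each of mass at least $C'n\ln n$. Every player moves in the first, except with probability $n^{-4}$. Apply Steps 3 and 4 alternately to the others. Except with probability $3Ln^{-4}\le n^{-3}$, either $\zeta\le T$ or $\mathsf A_L$ holds at time $T$.

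Outside the event bounded in Step 1, property $\mathsf A_L$ then persists through time $T'$. At least $n-\mu$ workers are at level $L$, and each uses its own stem of cost $5x_L$. The social cost is at least $5(n-\mu)x_L$, while $\mathrm{OPT}\le200\mu x_L$. $\square$

## D Proof of Proposition 3: Slow Learning Reaches the Price of Anarchy

With $\mu=10$, the ratio in Proposition 2 is $(n-10)/400\ge n/500$. Write $\Lambda=Cn\ln^2n$.

### Step 1: Common schedules

Before time $t$, the schedule spends at least $n^4/2-1$ steps in $(n^{-2}/2,\,n^{-2}]$. Its sum over these steps is at least $n^2/5>\Lambda$.

Let $t_0$ be the latest time with $\sum_{s=t_0}^{t-1}p(s)\ge\Lambda$. Then $p(t_0)\le n^{-2}$, and this sum is at most $\Lambda+1$. Apply Proposition 2 from time $t_0$, with $\rho^-=\rho^+=p$, $\bar p=n^{-2}$ and $T=T'=t-t_0$. The failure probability is at most $n^{-3}+n^{-9}(\Lambda+1)\le1/n$. If $p(t)=0$, the same estimate holds with $T'=\infty$. This proves part 1.

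### Step 2: Hedge cools all workers at comparable rates

For a worker $z$, let $y_z\le n$ be one plus the number of other players on $S_0$. Comparing $O$ with $Q_1$, and using $y_z\le x_L$, gives in every state

$$g_z\ge\frac{114\mu x_L/y_z-9}{200\mu x_L}\ge\frac1{2y_z}\ge\frac1{2n}.\tag{6}$$

Once all players are on routes, everyone on $S_0$ uses the whole spine. The advice then costs $z$ at most $\mathrm{OPT}/y_z$, so $g_z\le1/y_z$. The numbers $y_z$ are at least $2$ because of the anchor, and any two differ by at most one. Hence $g_z\le3g_{z'}$ for all workers $z,z'$.

Assume that everyone moves in the first $T_{\rm cov}$ steps. Since $\eta T_{\rm cov}\le1$, at all times

$$\theta_z(t)\le3\theta_{z'}(t)+1.\tag{7}$$

### Step 3: A window for the ratchet

Put $\varepsilon=\eta^{1/4}\le n^{-2}$. Let $\sigma$ be the first time at which every worker has $\theta_z\ge\ln(1/\varepsilon)$. By (6) and $g_z\le1$,

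$$T_{\rm cov}<\sigma\le1+(2n/\eta)\ln(1/\varepsilon).$$

At time $\sigma$ some worker has $\theta_z\le\ln(1/\varepsilon)+1$. By (7), every worker has $\theta_z\le3\ln(1/\varepsilon)+5$ during the next $T=\lfloor1/\eta\rfloor$ steps. Together with (6), this gives

$$p_z(\sigma+s)\ge e^{-6}\varepsilon^3\quad(s<T),\qquad p_z(\sigma+s)\le\varepsilon e^{-\eta s/(2n)}\quad(s\ge0).$$

The lower bounds sum to at least $e^{-7}/\varepsilon\ge\Lambda$. The upper bounds sum to at most $3n\varepsilon^{-3}$.

Condition on the history at time $\sigma$ and apply Proposition 2 with $\bar p=\varepsilon$ and $T'=\infty$, taking $\rho^-=0$ from $T$ onward. The total failure probability is at most

$$n^{-4}+n^{-3}+3n^{10}\varepsilon^6/9!\le1/n.$$

Finally, $\sigma+T\le(n/\eta)\ln(1/\eta)$. This proves part 2. $\square$

## E Proof of Proposition 4: Upper Bounds

All expectations are conditional on $\mathcal E$, and all times are at least $T_{\rm cov}$. Let $\ell_z(t)$ be the payment that $z$ would incur on $P_z^*$ against the other paths in $P(t)$. Write $\Phi_t=\Phi(P(t))$.

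### Step 1: The cost of following the advice

Assume the hypotheses of part 1. Given the order of play, the events that the players' latest moves were advice moves are independent. By monotonicity, the event for $z$ has probability at least $p_z(t)$.

Let $Y_z$ be independent Bernoulli variables with means $p_z(t)$, and let $Z_e=\{z:e\in P_z^*\}$. By stochastic domination,

$$\sum_zp_z(t)\,\mathbb E\ell_z(t)\le\sum_ec_e\sum_{z\in Z_e}\mathbb E\frac{Y_z}{1+\sum_{z'\in Z_e\setminus\{z\}}Y_{z'}}=\sum_ec_e\Pr\Big(\sum_{z\in Z_e}Y_z\ge1\Big).$$

Therefore

$$\sum_zp_z(t)\,\mathbb E\ell_z(t)\le\mathrm{OPT}\cdot\min\Big\{1,\sum_zp_z(t)\Big\}.\tag{8}$$

In particular, $\sum_z\mathbb E\ell_z(t)\le\mathrm{OPT}/\beta$ for $t\le t_0$, where $\beta=\min_zp_z(t_0)$.

Under the hypotheses of part 2, this last bound holds at all times. Indeed, generate the moves with the variables $U_t$ of Appendix C. A player whose latest move used a variable below $\beta$ is on its advice path. Given the order of play, these events are independent with probability $\beta$, so the same computation applies.

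### Step 2: Reaching low potential

After either kind of move, the mover $z$ pays at most $\ell_z(t)$. By Step 1 and (1),

$$\mathbb E\Phi_{t+1}-\mathbb E\Phi_t\le\frac1n\Big(\sum_z\mathbb E\ell_z(t)-\mathbb E\,\mathrm{cost}(P(t))\Big)\le\frac{\mathrm{OPT}}{n\beta}-\frac{\mathbb E\Phi_t}{nH_n}.$$

This holds for $t<t_0$ in part 1 and for all $t$ in part 2.

When a path is chosen, its owner pays at most $\mathrm{OPT}$, so its total arc cost is at most $n\cdot\mathrm{OPT}$. Since $H_j\le j$, it follows that $\Phi_{T_{\rm cov}}\le n^2\mathrm{OPT}$. Iterating the recursion gives, for $t_0\ge T_0$,

$$\mathbb E\Phi_{t_0}\le\frac{H_n}\beta\mathrm{OPT}+e^{-(t_0-T_{\rm cov})/(nH_n)}n^2\,\mathrm{OPT}\le\Big(1+\frac{H_n}\beta\Big)\mathrm{OPT}.$$

With (1), this proves part 2.

### Step 3: The increase during cooling

A best response does not increase $\Phi$. An advice move by $z$ at step $s$ increases it by at most $\ell_z(s)$. By (8),

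$$\mathbb E\Phi_{s+1}-\mathbb E\Phi_s\le\frac{\mathrm{OPT}}n\min\Big\{1,\sum_zp_z(s)\Big\}.$$

Summing from $t_0$ to $t-1$ and using (1) proves part 1. $\square$

## F Proof of Proposition 5: Tight Cooling Rates

### Step 1: Upper bounds

The limit is a Nash equilibrium, so $R(n,p)\le n$. For the same reason, the complement of $\mathcal E$ contributes at most $n^{-3}$ to the expected ratio. On $\mathcal E$, Fatou's lemma lets us take $t\to\infty$ in Proposition 4(1).

For polynomial cooling, put $w=\frac12\tau^{\gamma/(\gamma+1)}$ and $t_0=\lfloor n(\tau-w)\rfloor\ge T_0$. Then $p(t_0)\ge2^{-1-\gamma}\tau^{-\gamma/(\gamma+1)}$, and the last term of the bound is at most $w+1$. Thus $R=O(\tau^{\gamma/(\gamma+1)}\log n)$.

For geometric cooling, take $t_0=T_0\le n\tau$. Then $p(t_0)\ge1/(2e)$, and the last term is at most $1+\tau(1+\ln n)$. Thus $R=O(\tau\log n)$.

### Step 2: Lower bounds

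Both schedules sum to more than $\Lambda=Cn\ln^2n$. Let $t_*$ be the last time with $\sum_{t\ge t_*}p(t)>\Lambda$. This tail sum is at most $\Lambda+1$. Put $p_*=p(t_*)$ and $\mu=\lceil8np_*+10\ln n\rceil$. We claim that

$$R(n,p)=\Omega\big(\min\{1/p_*,\ n/\ln n\}\big).\tag{9}$$

If $\mu>n/2$, then $p_*=\Omega(1)$, and (9) follows from $R\ge1$.

Otherwise apply Proposition 2 to $G(M,1,\mu)$ from time $t_*$, with $\rho^-=\rho^+=p$, $\bar p=p_*$ and $T'=\infty$. We have

$$\frac{(np_*)^{\mu-1}}{(\mu-1)!}\le\Big(\frac{e\mu}{8(\mu-1)}\Big)^{\mu-1}\le2^{1-\mu}\le2n^{-6},$$

so the failure probability is $o(1)$. On success, the limiting ratio is at least $n/(80\mu)$. This proves (9).

It remains to bound $p_*$. The tail sum of a nonincreasing schedule is at least its tail integral. Hence

$$\Lambda+1\ge\frac{n\tau}{\gamma+1}\,p_*^{1+1/\gamma}\quad\text{(polynomial)},\qquad \Lambda+1\ge n\tau p_*\quad\text{(geometric)}.$$

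So $1/p_*$ is $\Omega((\tau/\ln^2n)^{\gamma/(\gamma+1)})$ in the first case and $\Omega(\tau/\ln^2n)$ in the second. Substituting in (9) completes the proof. $\square$

## G Proof of Proposition 6: Necessary Multiplicity

### Step 1: The game

Start from $G(M,k,3k)$, so that $\mu=3k$. For each $r\in\{1,\dots,L\}$, add a type called *ballast $r$* with $K_1$ players. Its sink is $u_{L+1}$. Its source is a new vertex with zero-cost arcs to $u_r$ and to $u_{L+1}$.

Ballast $r$ is advised to use $S_r,\dots,S_L$, and its unique best response is the direct arc. The advice remains optimal. The new sources have no incoming arcs, so the other players' paths are unaffected. There are $n=k(2M+1)+3kL^2$ players, and $L=\Theta(\log M)$.

### Step 2: The schedules

To *hold* a type, raise its probability to $1$ at speed at most $\Delta$, and then wait $T_{\rm cov}$ steps. To *release* it, lower its probability to $0$ and wait in the same way. Other probabilities stay fixed meanwhile.

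First hold all types. Then run stages $r=1,\dots,L$. In stage $r$, process the groups $i=1,\dots,M$ in turn by five operations:

1. hold $a_i$ and $b_i$;
2. release $a_i$;
3. release $b_i$;
4. hold $a_i$;
5. release $a_i$.

End stage $r$ by releasing ballast $r$. After stage $L$, release the anchors.

There are fewer than $n^2$ waiting periods. With probability at least $1-n^{-2}$, every player moves during each of them. We work on this event. The hypotheses of Lemma 1 then hold from the end of the initial hold onward.

### Step 3: Groups that are not being processed stay in place

We show by induction that processing a group in stage $r$ leaves it entirely on $J_r$, and that it stays there until it is next processed.

During stage $r$, each group other than the current one is on $J_r$ or $J_{r-1}$, or is still held on $O$ if $r=1$. An arc $S_j$ with $1\le j<r$ therefore carries only anchors and members of the current group. Its load is at most $3k<K_j$, so it is dear.

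Each $S_j$ with $j>r$ carries ballast $j$ and is cheap. The arc $S_r$ is also cheap until ballast $r$ is released. Lemma 1(4), applied at level $r$ or $r-1$, shows that all released groups other than the current one stay on their joint routes. At level $r$ this does not use the price of $S_r$, so it remains true while ballast $r$ is released.

### Step 4: The current group moves to $J_r$

After operation 1 the whole group is on $O$. During operations 2–5, every best response in the group is at level $r$, by induction over the moves and the last assertion of Lemma 1(4).

After operation 2, all $a_i$-workers are at level $r$. During operation 3, that level is inviting for each $b_i$-worker as long as none of them is on $Q_r$. Their best responses are therefore $J_r$, none moves to $Q_r$, and all finish on $J_r$.

During operation 4, each $b_i$-worker has a mate of its own type on $J_r$, because $k\ge2$. So the $b_i$-workers remain there, while the $a_i$-workers finish on $O$. During operation 5, level $r$ is inviting for the $a_i$-workers, and they all finish on $J_r$. This completes the induction.

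### Step 5: The final state

At the end all workers are on $J_L$, all ballast players are on their direct arcs, and the anchors are on the spine. By Lemma 1(4) this is a Nash equilibrium. It costs at least $10Mx_L$, whereas $\mathrm{OPT}\le600kx_L$. $\square$
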